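\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usetikzlibrary{arrows,automata}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}[1]{\xrightarrow{#1}}

\begin{document}
\title{Limits of Event Set Extension in Coordination Control of Discrete-Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In this paper, we study the extension of the coordinator event set, the step that enforces the hypotheses of coordination control. We show that solvability can depend on this set in an arbitrary way. For every family of sets of private events that contains the empty set, there are two subsystems and a specification for which hiding a member of the family from the coordinator gives an exact solution. Hiding any other set leaves no nonempty conditionally controllable sublanguage, for any coordinator that does not restrict the plant. For every fixed $0<\alpha<1$, it is NP-hard to tell whether $|\Sigma|^\alpha$ coordinator events suffice or all $|\Sigma|$ are needed, even for the observer property alone. We also characterize exactly the families of hidden sets that give locally control consistent observers, in terms of the $z$ events lying on nontrivial cycles of hideable events. A smallest extension with these two properties can be computed in time $2^z$ times a polynomial, and it is unique if $z=0$. The base $2$ is optimal under the Strong Exponential Time Hypothesis.
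\end{abstract}
\noindent\textbf{Keywords:} Discrete-event systems, coordination control, observer property, local control consistency, lower bounds.

\section{Introduction}
In this paper, we ask how well the events of a coordinator can be chosen. Coordination control~\cite{KvS,KMS} supervises a parallel composition of subsystems with the help of a coordinator that sees a set $\Sigma_k$ of events. Komenda, Masopust, and van Schuppen~\cite{KMS} start from the shared events and add further events for two purposes. The first is to make the specification conditionally decomposable. The second is to make the projection to $\Sigma_k$ an observer and locally control consistent (LCC). The second extension controls the size of the projected subsystems, gives optimality for prefix-closed specifications, and underlies the coordinator for nonblockingness. Both extensions succeed at the latest when $\Sigma_k$ is the whole event set $\Sigma$, but then the coordinator is the monolithic plant. The authors single out the size of the coordinator as the main optimization problem, and prove that minimizing the first extension is NP-hard. They also warn that all the conditions together may require so many events that nothing is gained.

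The second extension originates in hierarchical control. Observers are due to Wong and Wonham~\cite{WW96}, who related them to observation equivalence and computed optimal observers when transitions may be relabeled~\cite{WW04}. The LCC condition is due to Schmidt and Breindl~\cite{SB}. The work closest to ours is that of Feng and Wonham~\cite{FW}. They showed that a natural projection can have several minimal extensions to an observer, that the minimization is NP-hard, and that some extension can be found in polynomial time. Procedures of this kind are implemented in libFAUDES~\cite{faudes}, and the step is retained in the later, relaxed versions of coordination control~\cite{relaxed,distributed}. To our knowledge, it was not known whether a polynomial algorithm can guarantee any saving, or what makes the minimization hard.

We answer both questions. Unless P=NP, no polynomial algorithm can guarantee to hide even one event, although almost all events may be hideable. The obstacle is the presence of cycles of hideable events: without such cycles there is a least extension, and it is computable in polynomial time. Moreover, the lower bounds are not caused by the use of sufficient conditions. In our main construction, the coordination control problem has a solution if and only if the observer property holds. The specification there is decomposable for every $\Sigma_k$, so the hardness is independent of that found in~\cite{KMS}.

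The results are organized as follows. Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:structure} proves a closure law for the sets of events that can be hidden (Theorem~\ref{thm:closed}) and derives an exact algorithm (Theorem~\ref{thm:alg}). It also answers, by a short argument, a question of~\cite{KMS} on the verification of LCC (Proposition~\ref{prop:lcc}). Section~\ref{sec:construction} shows that there is no further law (Theorem~\ref{thm:char}) and that solvability can be prescribed at will (Corollary~\ref{cor:any}). Section~\ref{sec:complexity} contains the lower bounds on the number of coordinator events and states (Theorem~\ref{thm:gap}) and on the running time (Theorem~\ref{thm:seth}). Section~\ref{sec:conclusion} discusses their scope.

\section{Preliminaries and definitions}\label{sec:prelim}
We use the standard notions of supervisory control~\cite{CL}. A {\em generator\/} $G=(Q,\Sigma,f,q_0,Q_m)$ is a deterministic finite automaton with a partial transition function, and we write $q\cdot s$ for $f(q,s)$. Its generated and marked languages are $L(G)$ and $L_m(G)$. It is {\em trim\/} if every state is reachable and can reach a marked state. The set of uncontrollable events is $\Sigma_u$, and $\overline{M}$ is the prefix closure of a language $M$. A language $M$ is {\em controllable\/} with respect to $L$ if $\overline{M}\Sigma_u\cap L\subseteq\overline{M}$, and it is {\em $L$-closed\/} if $M=\overline{M}\cap L$.

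It is convenient to describe a projection by the events it hides. For $H\subseteq\Sigma$, let $\pi_H$ be the projection erasing the events of $H$.

\begin{definition}
The projection $\pi_H$ is an {\em $L$-observer\/} if, whenever $s\in\overline{L}$ and $\pi_H(s)t\in\pi_H(L)$, there is a word $v$ with $sv\in L$ and $\pi_H(v)=t$.

It is {\em LCC\/} for a prefix-closed language $L$ if, whenever $\sigma\in\Sigma_u\setminus H$ and $su\sigma\in L$ with $u\in H^*$, there is $u'\in(H\cap\Sigma_u)^*$ with $su'\sigma\in L$.

The set $H$ is {\em admissible\/} for a trim generator $G$ if $\pi_H$ is an $L_m(G)$-observer and LCC for $L(G)$.
\end{definition}

This notion covers all the variants needed in~\cite{KMS}. Marking all states gives $L(G)$-observers, and taking $\Sigma_u=\emptyset$ drops LCC. For a trim $G$, every $L_m(G)$-observer is an $L(G)$-observer: extend $t$ to the projection of a marked word, and cut the resulting word $v$.

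If $\pi_H$ is an $L_m(G)$-observer, then the nonempty residuals of $\pi_H(L_m(G))$ are the projections of the nonempty residuals of $L_m(G)$. Hence the minimal generator of the projection has at most $|Q|$ states~\cite{Wong}. For the same reason, it does not grow when $H$ is replaced by a larger admissible set.

Consider now a plant $G=\|_i\,G_i$ with subsystems $G_i$ over $\Sigma_i$, and let $\Sigma=\bigcup_i\Sigma_i$. A {\em coordinator event set\/} is a set $\Sigma_k\subseteq\Sigma$ containing every event shared by two subsystems. Events that are not shared are {\em private}. We put $H_i=\Sigma_i\setminus\Sigma_k$; these sets are pairwise disjoint. The projections to $\Sigma_i$, $\Sigma_k$, and $\Sigma_i\cup\Sigma_k$ are $P_i$, $P_k$, and $P_{i+k}$. A language $K$ is {\em conditionally decomposable\/} if $K=\|_i\,P_{i+k}(K)$.

A {\em coordinator\/} is a generator $G_k$ over $\Sigma_k$. We call it {\em nonrestrictive\/} if $P_k(L(G))\subseteq L(G_k)$. The {\em standard coordinator\/} is $G_k=\|_i\,P_k(G_i)$, where $P_k(G_i)$ is the minimal generator that generates $P_k(L(G_i))$ and marks $P_k(L_m(G_i))$. It is nonrestrictive.

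\begin{definition}[\cite{KMS,relaxed}]
Let $M\subseteq L(G\|G_k)$.
\begin{enumerate}
\item $M$ is {\em conditionally controllable\/} if $P_k(M)$ is controllable with respect to $L(G_k)$, and each $P_{i+k}(M)$ is controllable with respect to $L(G_i)\parallel\overline{P_k(M)}$.
\item $M$ is {\em conditionally closed\/} if $P_k(M)$ is $L_m(G_k)$-closed, and each $P_{i+k}(M)$ is $(L_m(G_i)\parallel P_k(M))$-closed.
\item $M$ is {\em relaxed conditionally controllable\/} if each $P_{i+k}(M)$ is controllable with respect to $L(G_i\|G_k)$.
\end{enumerate}
\end{definition}

Suppose that $\emptyset\ne K\subseteq L_m(G\|G_k)$, that $K$ and $\overline K$ are conditionally decomposable, and that all shared events occur in $L(G_k)$. Then the coordination control problem for $K$ is solvable if and only if $K$ has the first two properties~\cite[Section~4.3]{KMS}. That theorem is stated for two subsystems, and its extension is described in~\cite[Section~7]{KMS}. Our proofs use only the definitions above.

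\section{Structure of admissible event sets}\label{sec:structure}
Fix a trim generator $G$ and a set $E\subseteq\Sigma$ of {\em hideable\/} events. Extending $\Sigma\setminus E$ as little as possible means finding a largest admissible set $H\subseteq E$. We first express admissibility by conditions on states.

\begin{lemma}\label{lem:lift}
Let $H$ be admissible, $s\in L(G)$, and $t\in\Sigma_u^*$. If $\pi_H(s)t\in\pi_H(L(G))$, then there is $v\in\Sigma_u^*$ with $sv\in L(G)$ and $\pi_H(v)=t$.
\end{lemma}
\begin{proof}
By induction, it suffices to consider a single event $t=\sigma$. The observer property gives $u\in H^*$ with $su\sigma\in L(G)$, and by LCC the word $u$ can be chosen uncontrollable.
\qed\end{proof}

We use weak bisimulation~\cite{Milner}, whose connection with observers is known from~\cite{WW04}. A symmetric relation $R$ on $Q$ is an {\em $H$-bisimulation\/} if every pair $(p,q)\in R$ satisfies two conditions.
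\begin{itemize}
\item If $p\cdot\sigma$ is defined, then $(p\cdot\sigma,q\cdot v)\in R$ for some $v$ with $\pi_H(v)=\pi_H(\sigma)$.
\item If $p\in Q_m$, then $q\cdot v\in Q_m$ for some $v\in H^*$.
\end{itemize}
The greatest $H$-bisimulation $\approx_H$ is an equivalence. It is computed in polynomial time by deleting violating pairs from $Q\times Q$. Write $p\sim_H q$ if $p$ and $q$ are reachable from each other by words of $H^*$. The following facts are immediate.
\begin{description}
\item[(B1)] If $H'\subseteq H$, then $p\approx_{H'}q$ implies $p\approx_H q$.
\item[(B2)] If $p\approx_H q$ and $p\cdot w\in Q_m$, then $q\cdot v\in Q_m$ for some $v$ with $\pi_H(v)=\pi_H(w)$.
\item[(B3)] The relation $\sim_H$ is an $H$-bisimulation.
\end{description}
Let $U_H(q)$ be the set of all $\sigma\in\Sigma_u\setminus H$ such that $q\cdot u\sigma$ is defined for some $u\in(H\cap\Sigma_u)^*$. An event $h\in H$ is {\em inert for $H$\/} if every transition $q\cdot h=q'$ satisfies
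\[
  q\approx_H q'\qquad\text{and}\qquad U_H(q')\subseteq U_H(q)\,.
\]

\begin{lemma}\label{lem:local}
A set $H$ is admissible if and only if
\begin{description}
\item[(A1)] every event of $H$ is inert for $H$, and
\item[(A2)] $p\cdot\sigma\approx_H q\cdot\sigma$ whenever $p\sim_H q$ and $\sigma\in\Sigma$ is defined at both $p$ and $q$.
\end{description}
\end{lemma}
\begin{proof}
Let $H$ be admissible, and let $R$ consist of the pairs $(q_0\cdot s,q_0\cdot s')$ with $s,s'\in L(G)$ and $\pi_H(s)=\pi_H(s')$. Then $R$ is an $H$-bisimulation. Indeed, the first condition is the $L(G)$-observer property for $s'$ and $t=\pi_H(\sigma)$, and the second is the $L_m(G)$-observer property for $s'$ and $t=\eps$. All pairs required to be equivalent in (A1) and (A2) belong to $R$. The inclusion $U_H(q\cdot h)\subseteq U_H(q)$ follows from LCC.

Conversely, assume (A1) and (A2). By (A1),
\begin{equation}\label{eq:inert}
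  q\cdot u\approx_H q\quad\text{and}\quad U_H(q\cdot u)\subseteq U_H(q)
\end{equation}
whenever $u\in H^*$ and $q\cdot u$ is defined. The inclusion gives LCC.

We claim that $p\cdot\sigma\approx_H q\cdot\sigma$ whenever $p\approx_H q$ and $\sigma\notin H$ is defined at both states. In the graph of $H$-transitions, choose a state $r$ in a bottom strongly connected component reachable from $p$. By~(\ref{eq:inert}), $r\approx_H p\approx_H q$. Matching the two $\sigma$-transitions from $r$, and using~(\ref{eq:inert}) to drop the hidden events after $\sigma$, we obtain $u_1,u_2\in H^*$ with
\[
  r\cdot u_1\sigma\approx_H p\cdot\sigma\qquad\text{and}\qquad r\cdot u_2\sigma\approx_H q\cdot\sigma\,.
\]
The choice of $r$ gives $r\cdot u_1\sim_H r\cdot u_2$, so the claim follows from (A2).

By the claim, (\ref{eq:inert}), and induction on the length of the projection, words of $L(G)$ with the same projection lead to $\approx_H$-equivalent states. Let $s\in L(G)$ and $\pi_H(s)t\in\pi_H(L_m(G))$. There is $s'w\in L_m(G)$ with $\pi_H(s')=\pi_H(s)$ and $\pi_H(w)=t$. Since $q_0\cdot s'\approx_H q_0\cdot s$, (B2) gives $v$ with $sv\in L_m(G)$ and $\pi_H(v)=t$.
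\qed\end{proof}

Bottom components of silent transitions are a familiar tool in bisimulation algorithms~\cite{GV}, and strongly connected components are used to verify the observer property in~\cite{Bravo}. Here they serve to compare different sets $H$.

\begin{definition}
An event $e\in E$ is {\em cyclic\/} if it labels a transition between two distinct states $p\sim_E q$. Thus, self-loops do not make an event cyclic, and neither do cycles containing an event outside $E$.
\end{definition}

\begin{lemma}\label{lem:mono}
Let $H'\subseteq H\subseteq E$, where $H'$ is admissible.
\begin{enumerate}
\item Every event of $H'$ is inert for $H$.
\item If $H\setminus H'$ contains no cyclic event, then $H$ satisfies (A2).
\end{enumerate}
\end{lemma}
\begin{proof}
Let $q\cdot h=q'$ with $h\in H'$. Then $q\approx_H q'$ by Lemma~\ref{lem:local} and (B1). Let $\sigma\in U_H(q')$ be witnessed by $u\in(H\cap\Sigma_u)^*$, and choose $s$ with $q_0\cdot s=q$. The word $t=\pi_{H'}(u)\sigma$ is uncontrollable, and $\pi_{H'}(s)t=\pi_{H'}(shu\sigma)$. Lemma~\ref{lem:lift}, applied to $H'$, gives an uncontrollable word $v$ defined at $q$ with $\pi_{H'}(v)=t$. Then $\pi_H(v)=\sigma$, so $\sigma\in U_H(q)$. This proves the first part.

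If $p\sim_H q$, then $p$ and $q$ lie on a closed walk of $H$-transitions. After its self-loops are deleted, all labels of the walk are cyclic, and so they belong to $H'$. Hence $p\sim_{H'}q$, and (A2) for $H$ follows from (A2) for $H'$ and (B1).
\qed\end{proof}

\begin{definition}
Let $Z\subseteq E$. A family $\F$ of subsets of $E$ is {\em $Z$-closed\/} if $\emptyset\in\F$ and
\[
  H,H'\in\F\ \text{ and }\ H\cap Z\subseteq H'\qquad\text{imply}\qquad H\cup H'\in\F\,.
\]
\end{definition}
For $Z=\emptyset$, the implication is closure under union. For $Z=E$, it holds in every family.

\begin{theorem}\label{thm:closed}
If $Z\subseteq E$ contains all cyclic events, then the admissible subsets of $E$ form a $Z$-closed family.
\end{theorem}
\begin{proof}
The empty set is admissible. Let $H$ and $H'$ be admissible with $H\cap Z\subseteq H'$. The first part of Lemma~\ref{lem:mono}, applied to each of them, gives (A1) for $H\cup H'$. The second part, applied to $H'$, gives (A2).
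\qed\end{proof}

\subsection{Computation of a smallest extension}
Revealing the events that connect inequivalent states is also a step of the procedure of~\cite{FW}. Lemma~\ref{lem:mono} shows that this step never loses a solution, even with LCC, and that no other step is needed once the cyclic events have been decided.

\begin{algorithm}[Admissible sets]\label{alg}
Let $Z$ be the set of cyclic events. For every $Y\subseteq Z$, proceed as follows.
\begin{enumerate}
\item Set $H:=Y\cup(E\setminus Z)$.
\item While some $h\in H$ is not inert for the current set $H$, remove $h$ from $H$.
\item If $H$ satisfies (A2), output $H$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $G$ be trim, with $z$ cyclic events in $E$. Algorithm~\ref{alg} runs in time $2^z$ times a polynomial in the size of $G$. Every output is admissible, and every admissible subset of $E$ is contained in an output. In particular, if $z=0$, there is a greatest admissible subset of $E$, and it is computable in polynomial time.
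\end{theorem}
\begin{proof}
Each round makes at most $|E|$ deletions, and all tests take polynomial time. The outputs are admissible by Lemma~\ref{lem:local}. Let $H'\subseteq E$ be admissible, and consider the round $Y=H'\cap Z$. Initially $H'\subseteq H$, and the first part of Lemma~\ref{lem:mono} shows that this inclusion is preserved. Since $H\setminus H'$ contains no cyclic event, the second part shows that the final set is output.
\qed\end{proof}

Thus, the outputs include an admissible set of maximum cardinality. They also include one whose projected generator has the fewest states among all admissible sets.

\begin{corollary}\label{cor:alg}
Let the subsystems $G_i$ be trim, and let $K$ and $\overline K$ be conditionally decomposable for a coordinator event set $\Sigma_k'$. Assume that each $G_i$ has at most $z$ cyclic events for $E=\Sigma_i\setminus\Sigma_k'$. A smallest $\Sigma_k\supseteq\Sigma_k'$ for which every $H_i$ is admissible for $G_i$ is computable in time $2^z$ times a polynomial in the total size of the subsystems. The languages $K$ and $\overline K$ remain conditionally decomposable. If $z=0$, this set is contained in every other such extension.
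\end{corollary}
\begin{proof}
The sets $\Sigma_i\setminus\Sigma_k'$ are disjoint, so Theorem~\ref{thm:alg} applies to each subsystem separately. Decomposability is preserved by Lemma~\ref{aux:cd}.
\qed\end{proof}

With $\Sigma_u=\emptyset$, and with the local supervisors in place of the subsystems, the same computation optimizes the observer extension for the coordinator for nonblockingness of~\cite[Section~6]{KMS}.

In~\cite[Section~7]{KMS}, the observer and LCC conditions are imposed on $G_i$ with self-loops under $\Sigma_k\setminus\Sigma_i$ added at every state. Such loops affect neither condition. The optimality theorem there assumes, in addition, that $P_{i+k}$ is LCC for the global plant, and it is left open how to check this without building the plant. The argument used there for $P_k$ shows that no check is needed.

\begin{proposition}\label{prop:lcc}
If $\pi_{H_j}$ is LCC for $L(G_j)$ for every $j$, then every $P_{i+k}$ is LCC for $L=L(G\|G_k)$.
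\end{proposition}
\begin{proof}
Let $su\sigma\in L$, where $\sigma\in\Sigma_i\cup\Sigma_k$ is uncontrollable and $u$ is a word over $\bigcup_{j\ne i}H_j$. Consider $j\ne i$. If $\sigma\notin\Sigma_j$, put $u_j=\eps$. Otherwise $\sigma\in\Sigma_k$, and LCC gives $u_j\in(H_j\cap\Sigma_u)^*$ with $P_j(s)u_j\sigma\in L(G_j)$. Let $u'$ be the concatenation of the words $u_j$. The word $su'\sigma$ is allowed by every $G_j$ with $j\neq i$. Its projections to $\Sigma_i$ and $\Sigma_k$ are those of $su\sigma$. Hence $su'\sigma\in L$.
\qed\end{proof}

\section{Systems with prescribed coordinator event sets}\label{sec:construction}
Let $E$ be a finite nonempty set, and fix $g\in E$. A {\em rule\/} is a pair $(A,B)$ of subsets of $E$ with $A\ne\emptyset$. A set $H\subseteq E$ {\em satisfies\/} the rule if
\[
  A\subseteq H\quad\text{implies}\quad B\cap H\ne\emptyset\,.
\]
Let $\Phi$ be a list of rules $(A_j,B_j)$, $j=1,\ldots,\ell$, with $\ell\ge1$, and write $A_j=\{a_{j,1},\ldots,a_{j,r_j}\}$, where $r_j=|A_j|$. We construct a generator $G_\Phi$ over $E\cup\{x,y,d\}$, where $x,y,d$ are new events and only $d$ is controllable. Its states are $\iota$, $p_*$, $\tau$, and $c_j,p_j,v_{j,0},\ldots,v_{j,r_j}$ for each $j$. The initial state is $\iota$, and the marked states are $\iota$, $c_1$, and $\tau$. The transitions are as follows, see Fig.~\ref{fig}.
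\begin{enumerate}
\item $\iota\tr{g}c_1$, \ $c_j\tr{x}c_{j+1}$ for $j<\ell$, \ and $c_j\tr{y}v_{j,0}$.
\item $v_{j,t-1}\tr{a_{j,t}}v_{j,t}$ for $1\le t\le r_j$. If $r_j\ge2$, also $v_{j,t}\tr{a_{j,t}}v_{j,t-1}$.
\item $v_{j,0}\tr{d}p_*$ \ and \ $v_{j,r_j}\tr{d}p_j$.
\item $p_j\tr{b}p_*$ for $b\in B_j$, \ and $p_*\tr{e}p_*$ for $e\in E$.
\item $p_j\tr{d}\tau$, \ $p_*\tr{d}\tau$, \ and $p_*\tr{x}\tau$.
\end{enumerate}
The generator is deterministic and trim, and its size is polynomial in $\ell$ and $|E|$. Its cyclic events are the elements of the sets $A_j$ with $r_j\ge2$. We call $v_{j,0},\ldots,v_{j,r_j}$ the $j$th {\em path}. The idea is that the two ends of this path can be confused only if all of $A_j$ is hidden. The confusion is harmless only if an event of $B_j$ is hidden as well.

\begin{figure}[htb]
\centering
\begin{tikzpicture}[->,>=stealth,shorten >=1pt,auto,
  state/.style={circle,minimum size=8mm,inner sep=0pt,very thin,draw=black,initial text=}]
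\node[state,initial,accepting] (i) at (0,0) {$\iota$};
\node[state,accepting] (c) at (1.6,0) {$c_1$};
\node[state] (v0) at (3.2,0) {$v_{1,0}$};
\node[state] (v1) at (5.2,0) {$v_{1,1}$};
\node[state] (v2) at (7.2,0) {$v_{1,2}$};
\node[state] (ps) at (3.2,-1.7) {$p_*$};
\node[state] (p1) at (7.2,-1.7) {$p_1$};
\node[state,accepting] (t) at (5.2,-2.8) {$\tau$};
\path (i) edge node {$g$} (c)
 (c) edge node {$y$} (v0)
 (v0) edge[bend left=20] node {$a$} (v1)
 (v1) edge[bend left=20] node {$a$} (v0)
 (v1) edge[bend left=20] node {$a'$} (v2)
 (v2) edge[bend left=20] node {$a'$} (v1)
 (v0) edge[dashed] node[left] {$d$} (ps)
 (v2) edge node {$d$} (p1)
 (p1) edge node[above] {$b$} (ps)
 (ps) edge[loop left] node {$E$} (ps)
 (ps) edge node[below left] {$d,x$} (t)
 (p1) edge node {$d$} (t);
\end{tikzpicture}
\caption{The generator $G_\Phi$ for the single rule $(\{a,a'\},\{b\})$. The specification forbids the dashed transition.}\label{fig}
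\end{figure}

Let $K_\Phi$ be the language marked by $G_\Phi$ after the transitions $v_{j,0}\tr{d}p_*$ are removed. Every state can still reach $\tau$, so the reduced generator generates $\overline{K_\Phi}$. Only controllable transitions were removed. Therefore $K_\Phi$ is controllable with respect to $L(G_\Phi)$, and it is $L_m(G_\Phi)$-closed.

\begin{lemma}\label{lem:sat}
If $H\subseteq E$ satisfies all rules of $\Phi$, then $H$ is admissible for $G_\Phi$.
\end{lemma}
\begin{proof}
Let $R$ be the least symmetric relation containing $\sim_H$ and the pairs
\begin{align*}
 (\iota,c_1) &\quad\text{if } g\in H,\\
 (p_j,p_*) &\quad\text{if } B_j\cap H\ne\emptyset,\\
 (v_{j,0},v_{j,1}) &\quad\text{if } r_j=1 \text{ and } A_j\subseteq H.
\end{align*}
We show that $R$ is an $H$-bisimulation. By (B3), only the displayed pairs need attention. In each of them the two states have the same marking. The first state reaches the second by a hidden event, so it can copy every move of the second. The moves of the first state are matched as follows.
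\begin{itemize}
\item The hidden moves $\iota\to c_1$ and $v_{j,0}\to v_{j,1}$ are matched by the empty word.
\item The moves of $p_j$ are matched by the equally labeled moves of $p_*$.
\item The move $v_{j,0}\tr{d}p_*$ is matched by $v_{j,1}\tr{d}p_j$. The targets are related because $H$ satisfies the $j$th rule.
\end{itemize}
Every $H$-transition joins two states related by $R$. The inclusions between the sets $U_H$ hold because all events of $H$ are uncontrollable. This proves (A1).

For (A2), let $p\sim_H q$ be distinct states with a common event $\sigma$. They lie on one path, say the $j$th, with $r_j\ge2$. If $\sigma=a_{j,t}$, then $\{p,q\}=\{v_{j,t-1},v_{j,t}\}$ and $\sigma$ exchanges $p$ and $q$, so the successors are equivalent. If $\sigma=d$, then $p$ and $q$ are the ends of the path. Hence $A_j\subseteq H$, the rule gives $B_j\cap H\ne\emptyset$, and $p_j\approx_H p_*$.
\qed\end{proof}

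\begin{lemma}\label{lem:viol}
Let $H\subseteq E$ violate the $j$th rule, and put $w=\pi_H(g)x^{j-1}y$.
\begin{enumerate}
\item Every word of $\pi_H(K_\Phi)$ that begins with $w$ begins with $wd$.
\item The word $wdx$ belongs to $\pi_H(L(G_\Phi))$, but not to $\pi_H(\overline{K_\Phi})$.
\item The projection $\pi_H$ is not an $L(G_\Phi)$-observer.
\end{enumerate}
\end{lemma}
\begin{proof}
Every word of $L(G_\Phi)$ with projection $w$ ends on the $j$th path. The states of this path are unmarked, its transitions are hidden because $A_j\subseteq H$, and it can be left only by $d$. This proves the first part.

The word $gx^{j-1}ydx\in L(G_\Phi)$ has projection $wdx$. In the reduced generator, however, leaving the path leads to $p_j$. This state has no $x$-transition, and it has no hidden transition because $B_j\cap H=\emptyset$. This proves the second part.

Finally, the word $gx^{j-1}ya_{j,1}\cdots a_{j,r_j}d$ has projection $wd$ and ends in $p_j$, so it has no continuation with projection $x$.
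\qed\end{proof}

Thus, the admissible subsets of $E$ are exactly the sets satisfying $\Phi$. This remains true if all states of $G_\Phi$ are marked. We can now prove the converse of Theorem~\ref{thm:closed}. For $Z=\emptyset$, the choice of rules below is dual to the classical description of intersection-closed families by Horn clauses~\cite{Horn}.

\begin{theorem}\label{thm:char}
Let $E$ be finite and nonempty, let $Z\subseteq E$, and let $\F$ be a family of subsets of $E$. There is a trim generator whose cyclic events belong to $Z$ and whose admissible subsets of $E$ are exactly the members of $\F$ if and only if $\F$ is $Z$-closed. Three events outside $E$ suffice.
\end{theorem}
\begin{proof}
Necessity is Theorem~\ref{thm:closed}. Let $\F$ be $Z$-closed, and let $H\subseteq E$ be outside $\F$. Let $\F_H$ consist of the members of $\F$ contained in $H$. We find a nonempty set $A_H\subseteq H$ that is contained in no member of $\F_H$, and such that $|A_H|=1$ or $A_H\subseteq Z$.

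If some $e\in H$ lies in no member of $\F_H$, take $A_H=\{e\}$. Otherwise $H$ is the union of $\F_H$, and we take $A_H=H\cap Z$. If a member of $\F_H$ contained $A_H$, we could add the other members to it one at a time without leaving $\F$. This would give $H\in\F$. Hence no member contains $A_H$. In particular, $A_H\ne\emptyset$, because $\emptyset\in\F_H$.

The rule $(A_H,E\setminus H)$ is violated by $H$. Every member of $\F$ satisfies it, since a member either meets $E\setminus H$ or belongs to $\F_H$. Let $\Phi$ consist of all these rules and the trivial rule $(\{g\},\{g\})$. The sets satisfying $\Phi$ are the members of $\F$, and the cyclic events of $G_\Phi$ lie in $Z$. Lemmas~\ref{lem:sat} and~\ref{lem:viol} complete the proof.
\qed\end{proof}

\subsection{Existence of supervisors}
We now pass from the observer property to the control problem itself. We distinguish two extreme outcomes.

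\begin{definition}
Fix trim subsystems $G_i$ and a specification $K$. A coordinator event set $\Sigma_k$ is
\begin{itemize}
\item {\em good\/} if every $H_i$ is admissible for $G_i$, and $K$ is conditionally controllable and conditionally closed for the standard coordinator;
\item {\em bad\/} if some $\pi_{H_i}$ is not an $L(G_i)$-observer and, for every nonrestrictive coordinator over $\Sigma_k$, no nonempty sublanguage of $K$ is conditionally controllable or relaxed conditionally controllable.
\end{itemize}
\end{definition}

For $m\ge1$, the system $S(\Phi,m)$ has subsystems $G_0,G_1,\ldots,G_m$. The generators $G_1,\ldots,G_m$ are copies of $G_\Phi$ over disjoint event sets $\Sigma_i=E_i\cup\{x_i,y_i,d_i\}$. We identify subsets of $E_i$ with subsets of $E$. The generator $G_0$ is over $\Sigma_0=\bigcup_i\{x_i,y_i,d_i\}$. Its states $0,1,\ldots,m$ are all marked, state $0$ is initial, and its transitions are
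\[
  0\tr{\sigma}i\quad\text{and}\quad i\tr{\sigma}i\qquad\text{for }\sigma\in\{x_i,y_i,d_i\},\ 1\le i\le m\,.
\]
The shared events are those of $\Sigma_0$, and they all occur in the plant $G=\|_{i=0}^m G_i$. Only the events $d_i$ are controllable. The specification is $K=\|_{i=0}^m K_i$, where $K_0=L_m(G_0)$ and $K_1,\ldots,K_m$ are the copies of $K_\Phi$.

Because of $G_0$, at most one copy ever leaves the marked states $\iota$ and $c_1$. This copy can then complete its word on its own. Hence $\overline K=\|_i\,\overline{K_i}$. By Lemmas~\ref{aux:prod} and~\ref{aux:cd}, $K$ is controllable with respect to $L(G)$ and $L_m(G)$-closed, and both $K$ and $\overline K$ are conditionally decomposable for every $\Sigma_k$.

\begin{theorem}\label{thm:system}
In the system $S(\Phi,m)$, a coordinator event set is good if all of $H_1,\ldots,H_m$ satisfy $\Phi$, and it is bad otherwise.
\end{theorem}
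\begin{proof}
Assume that all $H_i$ satisfy $\Phi$. They are admissible by Lemma~\ref{lem:sat}, and so is $H_0=\emptyset$. Let $s\in\overline{K_i}$. If $P_k(s)\sigma\in P_k(L(G_i))$ for an uncontrollable event $\sigma$, then Lemma~\ref{lem:lift} gives an uncontrollable word $v$ with $sv\in L(G_i)$ and $P_k(v)=\sigma$. By controllability, $sv\in\overline{K_i}$. If $P_k(s)\in P_k(L_m(G_i))$, then the observer property gives $v\in H_i^*$ with $sv\in L_m(G_i)$. This word is uncontrollable, so $sv\in\overline{K_i}\cap L_m(G_i)=K_i$. Thus, $P_k(K_i)$ is controllable with respect to $P_k(L(G_i))$ and $P_k(L_m(G_i))$-closed.

Applying Lemma~\ref{aux:proj} to $K=\|_i\,K_i$ and to $\overline K=\|_i\,\overline{K_i}$, we get
\begin{align*}
 P_k(K)&=\|_i\,P_k(K_i)\,, & \overline{P_k(K)}&=\|_i\,\overline{P_k(K_i)}\,,\\
 P_{i+k}(K)&=K_i\parallel P_k(K)\,, & \overline{P_{i+k}(K)}&=\overline{K_i}\parallel\overline{P_k(K)}\,.
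\end{align*}
Lemma~\ref{aux:prod} and the first line give the conditions on $P_k(K)$. The same lemma and the second line give the conditions on $P_{i+k}(K)$, since $P_k(K)$ is trivially controllable with respect to $\overline{P_k(K)}$ and $P_k(K)$-closed. Hence $\Sigma_k$ is good.

Now let $H_i$ violate a rule, and let $w$ be the word of Lemma~\ref{lem:viol} in the $i$th copy. By that lemma, the observer property fails. Suppose that a nonempty $M\subseteq K$ is conditionally controllable, or relaxed conditionally controllable, for a nonrestrictive coordinator $G_k$. In both cases, $W=P_k(\overline M)$ is controllable with respect to $P_k(L(G))$. In the relaxed case this follows from the condition for $G_0$, because $P_{0+k}=P_k$ and $P_k(L(G))\subseteq L(G_0\|G_k)$.

The word $w$ is uncontrollable and belongs to $P_k(L(G))$. As $\eps\in W$, we have $w\in W$. Extend $w$ to a word of $P_k(M)$. The projection of this word to $\Sigma_i$ lies in $P_k(K_i)$, so by Lemma~\ref{lem:viol} it begins with $wd_i$. Thus $ww'd_i\in W$ for a word $w'$ containing no event of $\Sigma_i$.

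The word $ww'd_ix_i$ belongs to $P_k(L(G))=\|_j\,P_k(L(G_j))$. Indeed, $wd_ix_i\in P_k(L(G_i))$, the generator $G_0$ is in state $i$, and no other subsystem takes part in $x_i$. By controllability, $ww'd_ix_i\in W\subseteq P_k(\overline K)$. Hence $wd_ix_i\in P_k(\overline{K_i})$, which contradicts Lemma~\ref{lem:viol}.
\qed\end{proof}

\begin{corollary}\label{cor:any}
Let $\F$ be any family of subsets of a finite nonempty set $E$ with $\emptyset\in\F$. There are two subsystems, with three shared events and with $E$ as the set of private events, and a specification $K$ with the following properties. The languages $K$ and $\overline K$ are conditionally decomposable for every coordinator event set. For $H\subseteq E$, the set $\Sigma\setminus H$ is good if $H\in\F$, and it is bad otherwise.
\end{corollary}
\begin{proof}
Take $S(\Phi,1)$, where $\Phi$ consists of $(\{g\},\{g\})$ and the rules $(H,E\setminus H)$ for $H\notin\F$.
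\qed\end{proof}

\begin{example}
Let $\F$ consist of the sets of even cardinality. Start with the shared events, and add the private events to the coordinator one at a time, in any order. For the standard coordinator, the supremal conditionally controllable sublanguage alternates between $K$ and $\emptyset$ at every step.
\hfill$\triangleleft$
\end{example}

\section{Complexity of the extension problem}\label{sec:complexity}
The generator of Corollary~\ref{cor:any} may be exponential in $|E|$. For the lower bounds we use short lists of rules. Let $\psi$ be a formula in conjunctive normal form over a set $X$ of $n$ variables. For a clause $C$, let $C^+$ and $C^-$ be the sets of variables occurring in $C$ positively and negatively. Let $T$ be a set of padding events, and put $E=X\cup T\cup\{g\}$. The list $\Phi_\psi$ consists of the rules
\[
 (\{e\},\{g\})\ \text{ for } e\in E,\qquad
 (\{g\},\{t\})\ \text{ for } t\in T,\qquad
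 (C^-\cup\{g\},C^+)\ \text{ for } C\in\psi\,.
\]
We identify a subset of $X$ with the assignment that makes exactly its elements true. The three groups of rules give the following.
\begin{equation}\tag{$*$}\label{eq:psi}
\parbox{0.85\textwidth}{A nonempty set $H\subseteq E$ satisfies $\Phi_\psi$ if and only if $T\cup\{g\}\subseteq H$ and $H\cap X$ satisfies $\psi$.}
\end{equation}

\begin{theorem}\label{thm:gap}
Fix $0<\alpha<1$. Consider systems whose specification is given as a product of local languages, is controllable and $L_m(G)$-closed, and is, together with its prefix closure, conditionally decomposable for every coordinator event set.
\begin{enumerate}
\item For two subsystems with three shared events, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item some good $\Sigma_k$ has at most $|\Sigma|^\alpha$ events;
\item every $\Sigma_k\ne\Sigma$ is bad.
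\end{enumerate}
\item For an unbounded number of subsystems with $N$ states in total, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item some good $\Sigma_k$ has a standard coordinator with at most $N$ reachable states;
\item every $\Sigma_k\ne\Sigma$ is bad, and the standard coordinator for $\Sigma_k=\Sigma$ has at least $2^{N^{1-\alpha}}$ states, even after minimization.
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}
We reduce satisfiability, using the systems $S(\Phi_\psi,m)$. Let $\kappa=\lceil1/\alpha\rceil$. If $\psi$ is unsatisfiable, then every $\Sigma_k\ne\Sigma$ is bad by~(\ref{eq:psi}) and Theorem~\ref{thm:system}. If $X'\subseteq X$ satisfies $\psi$, then hiding $X'\cup T\cup\{g\}$ in every copy gives a good set $\Sigma_k$.

For the first part, take $m=1$ and $|T|=(n+3)^\kappa$. The good set has at most $n+3\le|\Sigma|^\alpha$ events.

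For the second part, take $T=\emptyset$ and $m=(\nu+2)^\kappa$, where $\nu$ is the number of states of $G_{\Phi_\psi}$. Then
\[
  N=m+1+m\nu\le m(\nu+2)\le m^{1+\alpha}\,,
\]
and hence $m\ge N^{1-\alpha}$. Consider the good set above. By the observer property, each $P_k(G_i)$ with $i\ge1$ has at most $\nu$ states. Since the copy $g_i$ of $g$ is hidden, every nonempty word of $P_k(L(G_i))$ begins with $x_i$ or $y_i$. The first event of the coordinator therefore moves $G_0$ to a state $i$, after which all other copies stay in their initial states. Thus, the coordinator has at most $1+m\nu\le N$ reachable states.

For $\Sigma_k=\Sigma$, the standard coordinator generates $L(G)$. For $I\subseteq\{1,\ldots,m\}$, a word listing the events $g_i$, $i\in I$, belongs to $L(G)$. It can be followed by $g_j$ if and only if $j\notin I$. Hence every generator of $L(G)$ has at least $2^m\ge2^{N^{1-\alpha}}$ states. Both constructions take polynomial time for fixed $\alpha$.
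\qed\end{proof}

Both gaps are close to the largest possible, since a coordinator has at most $|\Sigma|$ events and a standard coordinator has at most $2^N$ states. We next show that the dependence on $z$ in Theorem~\ref{thm:alg} is optimal, conditionally on the Strong Exponential Time Hypothesis (SETH)~\cite{IP}. This hypothesis implies that, for no $\delta>0$, satisfiability of a formula $\psi$ as above can be decided in time $(2-\delta)^n|\psi|^{O(1)}$.

\begin{problem}[NONTRIVIAL EXTENSION]$ $\\
INSTANCE: A trim generator $G$ over $\Sigma$, and sets $\Sigma_u,E\subseteq\Sigma$.\\
QUESTION: Is some nonempty subset of $E$ admissible for $G$?
\end{problem}

\begin{theorem}\label{thm:seth}
NONTRIVIAL EXTENSION is NP-complete. Under SETH, for no $\delta>0$ can it be solved in time $(2-\delta)^{|E|}$, and hence $(2-\delta)^z$, times a polynomial in the size of $G$. Both statements hold even if all states are marked, $\Sigma_u=\emptyset$, and $|\Sigma\setminus E|=3$.
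\end{theorem}
\begin{proof}
Membership in NP follows from Lemma~\ref{lem:local}. Take $G_{\Phi_\psi}$ with $T=\emptyset$. By Lemmas~\ref{lem:sat} and~\ref{lem:viol}, $\pi_H$ is an $L(G_{\Phi_\psi})$-observer if and only if $H$ satisfies $\Phi_\psi$. Mark all states and put $\Sigma_u=\emptyset$. By~(\ref{eq:psi}), a nonempty admissible set exists if and only if $\psi$ is satisfiable. The generator has size polynomial in $|\psi|$, and $z\le|E|=n+1$.
\qed\end{proof}

\begin{remark}
It follows that finding an observer extension that is merely minimal under inclusion is NP-hard, because $\Sigma$ is minimal exactly when it is the only one. Conditional decomposability behaves differently. It is preserved when events are added (Lemma~\ref{aux:cd}) and can be tested in polynomial time for a specification given by a generator~\cite{CD}. An inclusion-minimal extension is therefore obtained by deleting events one at a time. The hardness result of~\cite[Section~3]{KMS}, which is also phrased there in terms of inclusion, should be read as a result on cardinality.
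\end{remark}

Corollary~\ref{cor:alg} takes the first extension as given. Our last result concerns the joint choice of the two extensions. For two subsystems, call $\Sigma_k$ {\em proper\/} if both $H_1$ and $H_2$ are nonempty. The existence of a proper set for decomposability alone is decidable in polynomial time, by trying all pairs of hidden events. Without cyclic events, the same holds for admissibility alone, by Theorem~\ref{thm:alg}.

\begin{theorem}\label{thm:joint}
Given two trim subsystems and a generator for $K$, it is NP-complete to decide whether there is a proper $\Sigma_k$ such that $K$ is conditionally decomposable and both $H_i$ are admissible. This holds even if no private event is cyclic and $K$ is a finite prefix-closed sublanguage of the plant.
\end{theorem}
\begin{proof}
Membership in NP follows from Lemma~\ref{lem:local} and~\cite{CD}. Let $\psi$ have variables $e_1,\ldots,e_n$, and let $E$ consist of $g$ and the literals $e_i,\bar e_i$. Let $\Phi$ consist of the rules $(\{e\},\{g\})$ for $e\in E$, and $(\{g\},C)$ for every clause $C$, viewed as a set of literals. Let $G_1$ be $G_\Phi$ with all states marked. Let $G_2$ have one marked state with self-loops under $x,y,d$ and a private event $e_0$. No private event is cyclic, and $\{e_0\}$ is admissible for $G_2$. A nonempty $H\subseteq E$ is admissible for $G_1$ if and only if it contains $g$ and meets every clause.

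There are more than $n$ rules, so $s_i=gx^{i-1}yd$ leads to $p_*$ for $1\le i\le n$. Define
\[
  K=\overline{\{\,s_id,\ s_ie_i\bar e_ide_0\mid 1\le i\le n\,\}}\subseteq L(G_1\|G_2)\,.
\]
Let $\Sigma_k$ be proper, so that $H_2=\{e_0\}$, and put $H=H_1$. The language $P_{1+k}(K)\subseteq K$ consists of the prefixes of the words $s_id$ and $s_ie_i\bar e_id$, and $P_{2+k}(K)=\pi_H(K)$. Every word of their product that does not contain $e_0$ belongs to $K$.

In a word of the product that contains $e_0$, this event occurs once, after two events $d$. Such words are therefore exactly the words $ue_0$ with
\[
  u\in\{s_jd,\ s_je_j\bar e_jd\}\quad\text{and}\quad\pi_H(u)=\pi_H(s_ie_i\bar e_id)
\]
for some $i$ and $j$. Counting the events $x$ gives $i=j$. The word $ue_0$ is outside $K$ exactly when $u=s_id$, and this choice is possible exactly when $\{e_i,\bar e_i\}\subseteq H$. Hence $K$ is conditionally decomposable if and only if $H$ contains no pair of complementary literals. The required set $\Sigma_k$ thus exists if and only if $\psi$ is satisfiable.
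\qed\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have characterized the families of event sets that give locally control consistent observers. The cyclic events determine how irregular such a family can be. Without them there is a least extension. With $z$ of them, $2^z$ polynomial rounds find a smallest extension, and the base cannot be lowered under SETH. Unless P=NP, no polynomial method can always avoid the monolithic plant when a very small coordinator exists.

The statements on observers do not depend on a control architecture, and so they also apply to hierarchical control with natural projections. The statements on solvability concern the original and the relaxed coordination frameworks~\cite{KMS,relaxed}, with nonrestrictive coordinators. They do not extend to the more liberal Problem~1 of~\cite{distributed}, where a local closed loop may exceed the projection of the specification. Indeed, in $S(\Phi,m)$, local supervisors for the languages $K_i$ achieve $K$. It would be useful to have an efficient coordinator construction that exploits this freedom.

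\appendix
\section{Auxiliary results}
We collect three standard facts on synchronous products. In the first two, $M_i$ is a language over $\Sigma_i$.

\begin{lemma}[\cite{Wonham}]\label{aux:proj}
If a projection $P$ erases no event shared by two of the sets $\Sigma_i$, then $P(\|_i\,M_i)=\|_i\,P(M_i)$.
\end{lemma}

\begin{lemma}[cf.~\cite{Feng}]\label{aux:prod}
Let each $M_i$ be controllable with respect to a prefix-closed language $L_i\subseteq\Sigma_i^*$, and $N_i$-closed for a language $N_i\subseteq\Sigma_i^*$. Let $M=\|_i\,M_i$. If $\overline M=\|_i\,\overline{M_i}$, then $M$ is controllable with respect to $\|_i\,L_i$ and $(\|_i\,N_i)$-closed.
\end{lemma}
\begin{proof}
If $s\in\overline M$, $\sigma\in\Sigma_u$, and $s\sigma\in\|_i\,L_i$, then $P_i(s\sigma)\in\overline{M_i}$ for every $i$, so $s\sigma\in\overline M$. Moreover, $\overline M\cap\|_i\,N_i=\|_i\,(\overline{M_i}\cap N_i)=M$.
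\qed\end{proof}

\begin{lemma}[cf.~\cite{KMS}]\label{aux:cd}
Let $K=\|_i\,M_i$, where $M_i$ is over an event set between $\Sigma_i$ and $\Sigma_i\cup\Sigma_k$. Then $K$ is conditionally decomposable for $\Sigma_k$. In particular, conditional decomposability is preserved when $\Sigma_k$ is enlarged.
\end{lemma}
\begin{proof}
We have $K\subseteq\|_i\,P_{i+k}(K)\subseteq\|_i\,M_i=K$.
\qed\end{proof}

\end{document}
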